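# Multi-Class Pegasos with Product Kernels in Amortized Time Sublinear in the Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

A kernel classifier can be kept on a budget of about $D$ support vectors, where $D$ is the effective dimension of the data. Known methods that adapt to $D$ on arbitrary high-dimensional data spend time at least $D$ on each example. We show that this cost is avoidable for Gaussian, polynomial and other product kernels. For any $N$ points, we construct with high probability features that approximate the regularized kernel matrix spectrally within a factor $1\pm\varepsilon$, using $ND^{0.686}+D^{2.372}$ real arithmetic operations. We omit factors polynomial in the input dimension, the number and size of the kernel's factors, $1/\varepsilon$ and logarithms. The ridge parameter enters only through $D$ and a logarithm. On these features, multi-class Pegasos takes amortized time $D^{0.686}$ per example and class. On an i.i.d. stream, one pass yields a classifier with about $D$ support vectors and, up to logarithmic factors, the risk guarantee of Pegasos without a budget. The method uses fast matrix multiplication and processes examples in blocks.

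## 1. Introduction

When training data are plentiful, a learning algorithm is limited by the time it spends on each example. For kernel methods this time grows with the number of support vectors (SVs), which on noisy data grows with the length of the stream. Budgeted algorithms stop the growth by keeping at most $B$ SVs (Dekel et al., 2008). Wang, Crammer & Vucetic (2010) put a multi-class version of Pegasos (Shalev-Shwartz et al., 2007) on a budget. Their updates cost $O(B)$ when SVs are removed or merged and $O(B^2)$ when they are projected.

Later work identified a sufficient budget. If $K$ is the kernel matrix and $\gamma$ is a ridge parameter that sets the precision, it is enough to project onto about
$$D=\max\{1,\ \operatorname{tr}K(K+\gamma I)^{-1}\}$$
well-chosen examples (Alaoui & Mahoney, 2015; Musco & Musco, 2017; Calandriello et al., 2017; Rudi et al., 2018). About $D$ sketched features serve the same purpose (Ahle et al., 2020; Woodruff & Zandieh, 2022). All these methods compute at least $D$ numbers per example. For ridge regression with a black-box kernel, $\Omega(ND)$ kernel evaluations are necessary (Fernández et al., 2019).

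In this paper, we ask whether an example can be processed in less time than it takes to compare it with the SVs. For the standard kernels it can, whatever the data. Let $\omega\in(2,3)$ be any exponent with which matrices can be multiplied, and put $\rho=(\omega-1)/2$. We may take $\omega=2.372$ and $\rho=0.686$ (Alman et al., 2025). The bound announced by OpenAI (2026) would allow any $\rho>0.625$.

We make three contributions. First, we construct a spectral approximation of $K+\gamma I$ in time about $ND^\rho+D^\omega$ (Theorem 1). In the same time, we reduce any expansion on the $N$ examples to about $D$ SVs. Second, we run multi-class Pegasos in amortized time about $D^\rho$ per example and class. This applies to arbitrary sequences whose instances are known in advance (Theorem 2), and in one pass to i.i.d. streams (Corollary 1). Third, we approximately solve kernel ridge regression within the first time bound (Corollary 2).

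The omitted factors are polynomial in logarithms and in $1/\varepsilon$, where $\varepsilon$ is the relative spectral error. For the Gaussian kernel at any width, they are also polynomial in the input dimension $d$. They are linear in $d$ for polynomial kernels of fixed degree, and for Gaussian kernels when the diameter of the data is a bounded multiple of the width. To our knowledge, no earlier method is polynomially sublinear in $D$ on all data sets without an exponential dependence on $d$.

Existing methods for fast kernel sums have other restrictions. The fast Gauss transform is exponential in $d$ (Greengard & Strain, 1991). Methods based on density estimation need nonnegative coefficients (Backurs et al., 2021; Shah et al., 2025) or a nearly sparse kernel matrix (Indyk et al., 2025). Fast random features (Mahabadi et al., 2026) still write down each feature.

Our features are never written down for most examples. Each example is described by a few pairs of vectors of length about $\sqrt D$, and the model is bilinear in each pair. Several ingredients are borrowed. Evaluating a bilinear form at many points by one matrix product goes back to Brent & Kung (1978) and Nüsken & Ziegler (2004), and Valiant (2015) brought fast matrix multiplication to tensor-power features. Our nested subspaces follow the tensor-train decomposition (Oseledets, 2011), and our chain of sketches follows Ahle et al. (2020) and Ma & Solomonik (2022). Daniely (2020) showed that a random feature multiplied by a well-spread vector is worth many features, assuming the data are well spread. Halving the ridge (Rudi et al., 2018) and estimating leverage scores by random projection (Spielman & Srivastava, 2011) are standard. The new step is to create the required spread on any data set, at a width governed by $\sqrt D$ (Lemmas 2–5).

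## 2. Fast Budgeted Multi-class Pegasos

We are given examples $(\mathbf x_t,y_t)$, $t=1,\dots,N$, with $\mathbf x_t\in\mathbb R^d$ and $y_t\in\{1,\dots,c\}$. The kernel $k$ has feature map $\Phi$ and satisfies $0<k(\mathbf x,\mathbf x)\le1$.

### 2.1 Multi-class Pegasos

The multi-class SVM of Crammer & Singer (2001) minimizes
$$P(\mathbf w)=\frac\lambda2\|\mathbf w\|^2+\frac1N\sum_{t=1}^N\ell(\mathbf w^T\Phi(\mathbf x_t),y_t),\qquad \ell(\mathbf f,y)=\max\Big(0,\,1+\max_{y'\ne y}f_{y'}-f_y\Big).$$
The model $\mathbf w$ has one column per class and is measured in the Frobenius norm. The loss is $\sqrt2$-Lipschitz in $\mathbf f$.

On feature vectors $\psi_t$, Pegasos without the norm-clipping step computes
$$\theta_1=0,\qquad \theta_{t+1}=\frac1{\lambda t}\sum_{t'\le t}\psi_{t'}\beta_{t'}.\tag{1}$$
The row vector $\beta_t$ is zero if $\theta_t$ has zero loss on example $t$. Otherwise it has $+1$ at $y_t$, $-1$ at the highest-scoring wrong class, and zeros elsewhere.

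### 2.2 Kernelization

A kernel has *type* $(p,m)$ if it is a sum of at most $p$ terms of the form
$$\prod_{j=1}^p\chi_j(\mathbf x)^T\chi_j(\mathbf z),\tag{2}$$
where each $\chi_j(\mathbf x)\in\mathbb R^m$ can be computed in time $O(m)$. A multiple of $(1+\mathbf x^T\mathbf z)^p$ has type $(p,d+1)$. Section 4 treats Gaussian kernels. By moving all norms into $\chi_1$, we assume that $\|\chi_j(\mathbf x)\|=1$ for $j\ge2$.

We write $\circ$ for the entrywise product, which preserves positive semidefinite (PSD) matrices. For one term (2), $K_j$ is the Gram matrix of $\chi_j$, and
$$K_{\le i}=K_1\circ\dots\circ K_i,\qquad K_{\ge j}=K_j\circ\dots\circ K_p,\qquad K^{i,j}=K_{\le i}\circ K_{\ge j}\quad(i<j).$$
The principal submatrix on a set $S$ is $A[S]$, and $A^+$ is the pseudo-inverse. The notation $A=A'\pm F$ means $-F\preceq A-A'\preceq F$. Matrices other than models carry the spectral norm.

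Fix $0<\gamma\le N$ and $0<\varepsilon\le1/4$. Put $L=\ln\big(2Np/(\varepsilon\min\{\gamma,1\})\big)$. The symbol $O^*$ hides a fixed polynomial in $p$, $L$ and $1/\varepsilon$.

We count real arithmetic operations, including elementary functions and random draws. Inverses, pseudo-inverses and Cholesky factors of order $n$ cost $O(n^\omega)$ (see Ibarra et al., 1982). The singular value decomposition is counted at its usual cubic cost.

### 2.3 Paired features

Algorithm 1 builds the features of one term (2). It reads the factors from left to right and keeps at most $s$ directions of the prefix, in the vector $a_i$. The discarded part $r_i$ is paired with a random sketch $q_{i+1}$ of the remaining factors. For a sum of terms, we concatenate the outputs.

**Algorithm 1: Paired features**

**Input:** a set $S$ of examples, a width $s$;
**Initialize:** $a_0(\mathbf x)=1$, $q_{p+1}(\mathbf x)=1$;

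1. **for** $i=1,\dots,p-1$
2. $\quad b_i(\mathbf x)=a_{i-1}(\mathbf x)\otimes\chi_i(\mathbf x)$;
3. $\quad\Omega_i=I+\sum_{j=i+1}^p(K^{i,j}[S])^+\circ K_{\ge j}[S]$;
4. $\quad X_i=\sum_{t,t'\in S}(\Omega_i)_{tt'}\,b_i(\mathbf x_t)b_i(\mathbf x_{t'})^T$;
5. $\quad$ find $U_i$ with at most $s$ orthonormal columns such that $\Pi_i=I-U_iU_i^T$ satisfies $\|\Pi_iX_i\Pi_i\|\le2\operatorname{tr}X_i/s$;
6. $\quad a_i(\mathbf x)=U_i^Tb_i(\mathbf x)$, $\ r_i(\mathbf x)=\Pi_ib_i(\mathbf x)$;
7. $r_p(\mathbf x)=a_{p-1}(\mathbf x)\otimes\chi_p(\mathbf x)$;
8. **for** $j=p,\dots,2$
9. $\quad q_j(\mathbf x)=G_j(\chi_j(\mathbf x)\otimes q_{j+1}(\mathbf x))$, where $G_j$ has $s$ rows and independent $\mathcal N(0,1/s)$ entries;

**Output:** $\psi(\mathbf x)=\big(r_i(\mathbf x)\otimes q_{i+1}(\mathbf x)\big)_{i=1}^p$

We write $\psi_t=\psi(\mathbf x_t)$. The matrix with rows $\psi_t^T$ is $\Psi$, and $\hat K=\Psi\Psi^T$.

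### 2.4 Choosing the support vectors

The set $S$ should be sampled according to the leverage scores $\tau_t=(K(K+\gamma I)^{-1})_{tt}$. The usual estimates of these scores cost time $D$ per example. Algorithm 2 instead estimates them with the paired features built for a ridge twice as large. The constants $C_1$ and $C_2$ are absolute and sufficiently large.

**Algorithm 2: Features and support vectors**

**Input:** instances, kernel, $\gamma$, $\varepsilon$;
**Initialize:** $\bar\tau_t=1/N$ for all $t$;

1. **for** $\gamma'=2^{\lceil\log_2(N/\gamma)\rceil}\gamma,\ \dots,\ 2\gamma,\ \gamma$
2. $\quad$ draw independent samples $S_1,S_2,S_3$, each containing each $t$ independently with probability $\pi_t=\min\{1,C_1L\bar\tau_t/\varepsilon^2\}$;
3. $\quad$ run Algorithm 1 with $S=S_1\cup S_2$ and $s=\big\lceil C_2\big(p^3L\sqrt{|S|}/\varepsilon+p^5L^2/\varepsilon^2\big)\big\rceil$;
4. $\quad H=\gamma'I+\sum_{t\in S_3}\psi_t\psi_t^T/\pi_t$;
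5. $\quad$ draw $\lceil C_1L\rceil$ vectors $\theta\sim\mathcal N(0,H^{-1})$, and let $\tilde\tau_t$ be the mean of $(\theta^T\psi_t)^2$ over them;
6. $\quad\bar\tau_t=\min\{1/\gamma,\ 7\tilde\tau_t+1/N\}$;

**Output:** the last $\psi$, $H$ and $S_3$

The learner then runs (1) on $\psi$ in blocks of $s$ examples. At the end it converts the result into an ordinary kernel classifier whose SVs are the examples in $S_3$.

## 3. Analysis

We say that an event holds *with high probability* (w.h.p.) if it fails with probability at most $e^{-CL}$, where $C$ can be made arbitrarily large by the choice of $C_1$ and $C_2$. We use only $e^{O(L)}$ such events, so they all hold together w.h.p.

We need two standard inequalities for $N\times N$ matrices (Tropp, 2015, Theorems 4.1.1 and 6.1.1).

**(G)** If $V$ has centered jointly Gaussian entries and $\|\mathbb EVV^T\|,\|\mathbb EV^TV\|\le v$, then $\Pr(\|V\|^2\ge x)\le2Ne^{-x/(2v)}$.

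**(B)** If $Y_1,Y_2,\dots$ are independent and PSD, $\|Y_i\|\le\zeta$ and $\|\sum_i\mathbb EY_i\|\le2$, then for $0<\eta\le1$ we have $\Pr(\|\sum_i(Y_i-\mathbb EY_i)\|\ge\eta)\le2Ne^{-\eta^2/(5\zeta)}$.

We also use the following consequence of (B).

**(S)** Let $Y_1,\dots,Y_N$ be PSD, with a sum $Y$ of rank at most $N$, and suppose $Y_t\preceq3\bar\tau_t(Y+I)$. If $S'$ is sampled with the probabilities $\pi_t$, independently of these matrices, then w.h.p. $\sum_{t\in S'}Y_t/\pi_t=Y\pm\varepsilon(Y+I)$.

To obtain (S), discard the terms with $\pi_t=1$, conjugate by $(Y+I)^{-1/2}$, and take $\zeta=3\varepsilon^2/(C_1L)$.

Our first two lemmas describe what happens when a kernel gains a factor. For a PSD matrix $A$, define
$$\tau_t(A)=(A(A+\gamma I)^{-1})_{tt},\qquad v_t(A)=\min_{\xi:\ \xi_t=1}\xi^T(A+\gamma I)\xi-\gamma .$$
If $A$ is the Gram matrix of vectors $\varphi_t$ and $\Sigma=\sum_t\varphi_t\varphi_t^T$, then $\tau_t(A)=\varphi_t^T(\Sigma+\gamma I)^{-1}\varphi_t$. Hence $\varphi_t\varphi_t^T\preceq\tau_t(A)(\Sigma+\gamma I)$.

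**Lemma 1** We have $\tau_t(A)=v_t(A)/(v_t(A)+\gamma)$ and $\gamma\tau_t(A)\le v_t(A)\le A_{tt}$. The score $\tau_t(A)$ does not decrease when a PSD matrix is added to $A$, or when $A$ is replaced by $A\circ\Gamma$ with $\Gamma$ PSD of unit diagonal.

**Proof:** Let $F=A+\gamma I$. Then $v_t+\gamma=1/(F^{-1})_{tt}$ and $\tau_t=1-\gamma(F^{-1})_{tt}$, which gives the identity and the first inequality. Taking $\xi=e_t$ gives the second. Finally, $v_t+\gamma$ is the largest $v$ with $F\succeq ve_te_t^T$, and both operations preserve this inequality. ■

For PSD matrices $R,C$ and a positive definite $F$, define
$$\mu(R,F,C)=\|R^{1/2}(F^{-1}\circ C)R^{1/2}\| .$$
This quantity will bound the number of random features needed for $C$ inside the product $R\circ C$, when errors are measured against $F$. It equals $\|(F^{-1}\circ C)^{1/2}R(F^{-1}\circ C)^{1/2}\|$, so it is subadditive in $R$.

**Lemma 2** If $\Gamma$ is PSD with unit diagonal, then $\mu(R\circ\Gamma,F\circ\Gamma,C)\le\mu(R,F,C)$.

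**Proof:** Write $C=\sum_hf_hf_h^T$. Then $\mu(R,F,C)$ is the squared norm of the block row with blocks $R^{1/2}\operatorname{diag}(f_h)F^{-1/2}$. It is therefore the least $\mu$ such that all vectors $z_h$ satisfy
$$\xi^TR\xi\le\mu\sum_hz_h^TFz_h,\qquad\text{where }\xi=\sum_hf_h\circ z_h.\tag{3}$$
Write $\Gamma$ as a sum of matrices $gg^T$. Replacing each $z_h$ by $g\circ z_h$ replaces $\xi$ by $g\circ\xi$. Summing the resulting inequalities over $g$ gives (3) for $R\circ\Gamma$ and $F\circ\Gamma$. ■

In Lemmas 3–5 we consider one iteration of Algorithm 2 and write $\gamma$ for its ridge. We assume that
$$\bar\tau_t\ge\max\{\tau_t,1/N\}\quad\text{for all }t,\qquad\text{where }\tau_t=\tau_t(K).\tag{4}$$
Either all $\pi_t$ equal 1 or $\sum_t\pi_t\ge C_1L$. So w.h.p. each sample has size within a factor 2 of $\sum_t\pi_t$. In particular, $\sum_t\tau_t\le2|S|$.

Let $\Lambda_t$ be $\gamma I$ with its $t$-th diagonal entry lowered to $\gamma\tau_t>0$. We measure errors against these matrices so that even very small leverage scores are preserved.

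Fix one term (2) and one $\Lambda=\Lambda_t$, and put $F=K_{\le p}+\Lambda$. Let $A_i$, $R_i$ and $Q_j$ be the Gram matrices of $a_i$, $r_i$ and $q_j$ on all $N$ examples, with $A_p=0$. By construction $A_{i-1}\circ K_i=A_i+R_i$. Consequently,
$$T_j:=\sum_{i\le j}R_i\circ K_{i+1}\circ\dots\circ K_j=K_{\le j}-A_j .\tag{5}$$

**Lemma 3** W.h.p., for all $2\le j\le p$,
$$\mu(T_{j-1},F,K_{\ge j})\le\kappa:=16p^2|S|/s+2p .$$

**Proof:** Fix $i<j$. Let $\chi_{\le i}$ and $\chi_{\ge j}$ be the tensor products of the indicated factors. The vectors $\varphi_t=\chi_{\le i}(\mathbf x_t)\otimes\chi_{\ge j}(\mathbf x_t)$ have Gram matrix $K^{i,j}$. By Lemma 1 their leverage scores are at most $\tau_t$. Put $\Sigma=\sum_t\varphi_t\varphi_t^T$ and $M=\Sigma(\Sigma+\gamma I)^{-1}$.

Let $\operatorname{Tr}_2$ be the partial trace, that is, the linear map sending $(f\otimes g)(f'\otimes g')^T$ to $(g^Tg')ff'^T$. It preserves traces and the PSD order. Let $J_1$ and $J$ be the orthogonal projectors onto the spans of the $\varphi_t$ in $S_1$ and in $S$, respectively.

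First, we compare $M$ with $J$. By (S), $\hat\Sigma=\sum_{t\in S_1}\varphi_t\varphi_t^T/\pi_t$ satisfies
$$I-J_1\preceq\gamma(\hat\Sigma+\gamma I)^{-1}\preceq2\gamma(\Sigma+\gamma I)^{-1}.$$
So the residuals $z_t=(I-J_1)\varphi_t/\sqrt\gamma$ have $\|z_t\|^2\le2\tau_t$, and $E=\sum_tz_tz_t^T$ has $\|E\|\le2$. Since $M\preceq I$ and $M\preceq\Sigma/\gamma$,
$$M\preceq2J_1MJ_1+2(I-J_1)M(I-J_1)\preceq2J_1+2E .$$

Condition on $S_1$ and let $\hat E=\sum_{t\in S_2}z_tz_t^T/\pi_t$. We apply (S) to the matrices $z_tz_t^T$, and again to their partial traces. The latter have norm at most $2\tau_t$ and range in the span of the $N$ vectors $\chi_{\le i}(\mathbf x_t)$. We obtain
$$\|\hat E\|\le3,\qquad\operatorname{Tr}_2E\preceq\tfrac43\operatorname{Tr}_2\hat E+\tfrac13I .$$
The range of $\hat E$ lies in that of $J-J_1$, so $\hat E\preceq3(J-J_1)$. Combining these inequalities gives $\operatorname{Tr}_2M\preceq8\operatorname{Tr}_2J+I$.

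Next, we change the ridge to $\Lambda$. Let
$$M_\Lambda=\sum_{t,t'}\big((K^{i,j}+\Lambda)^{-1}\big)_{tt'}\varphi_t\varphi_{t'}^T\preceq I .$$
The same formula with $\gamma I$ gives $M$. Since $\gamma I-\Lambda$ is PSD of rank at most one, so is $M_\Lambda-M$. Its trace is therefore at most 1, and
$$\operatorname{Tr}_2M_\Lambda\preceq8\operatorname{Tr}_2J+2I.\tag{6}$$

We now use the choice of $U_i$. By induction, $b_i(\mathbf x)=W_i^T\chi_{\le i}(\mathbf x)$ for a matrix $W_i$ with orthonormal columns. Moreover, $J=\sum_{t,t'\in S}((K^{i,j}[S])^+)_{tt'}\varphi_t\varphi_{t'}^T$. Thus the $j$-th summand of $\Omega_i$ contributes exactly $W_i^T(\operatorname{Tr}_2J)W_i$ to $X_i$. Each of the at most $p$ summands contributes a PSD matrix of trace at most $|S|$. By (6) and Line 5 of Algorithm 1,
$$\mu(R_i,K^{i,j}+\Lambda,K_{\ge j})=\|\Pi_iW_i^T(\operatorname{Tr}_2M_\Lambda)W_i\Pi_i\|\le16p|S|/s+2 .$$

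Finally, we restore the missing factors. Apply Lemma 2 with $\Gamma=K_{i+1}\circ\dots\circ K_{j-1}$, for which $(K^{i,j}+\Lambda)\circ\Gamma=F$. Summing over $i<j$ and using (5) proves the lemma. ■

The matrix $G_j$ acts on vectors that have already been sketched. Their Gram matrix is $\tilde K_j=K_j\circ Q_{j+1}$ rather than $K_{\ge j}$. The next lemma shows that this costs only a constant factor.

**Lemma 4** W.h.p., $\mu(T_{j-1},F,\tilde K_j)\le61\kappa$ for all $2\le j\le p$.

**Proof:** Condition on $S$. This fixes $T=T_{j-1}$, which does not depend on the $G_i$. Put
$$Y=T^{1/2}(F^{-1}\circ\tilde K_j)T^{1/2},\qquad Y_0=T^{1/2}(F^{-1}\circ K_{\ge j})T^{1/2}.$$
Lemma 3 gives $\|Y_0\|\le\kappa$. By (5), $T\circ K_{\ge j}\preceq K_{\le p}$. The rank-one argument used for (6), together with Lemma 1, then gives
$$\operatorname{tr}Y_0\le\operatorname{tr}(F^{-1}K_{\le p})\le\textstyle\sum_t\tau_t+1\le3|S| .$$

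Let $\nu=\lfloor s/p\rfloor$ and let $W$ be a fixed PSD matrix. Given $Q_{i+1}$, the matrix $Q_i$ is the sample covariance of $s$ independent $\mathcal N(0,\tilde K_i)$ vectors. Hence $\operatorname{tr}(WQ_i)$ is a nonnegative combination of chi-square variables with $s$ degrees of freedom, each divided by $s$. The weights sum to $\operatorname{tr}((W\circ K_i)Q_{i+1})$. Each normalized variable has $\nu$-th moment $\prod_{h=0}^{\nu-1}(1+2h/s)\le e^{\nu^2/s}$. Applying Minkowski's inequality for $i=j+1,\dots,p$ in turn, we get
$$\mathbb E\big(\operatorname{tr}W\tilde K_j\big)^\nu\le e^\nu\big(\operatorname{tr}WK_{\ge j}\big)^\nu .$$

Take $W=F^{-1}\circ(T^{1/2}gg^TT^{1/2})$ for an independent standard Gaussian vector $g$. This gives $\mathbb E(g^TYg)^\nu\le e^\nu\,\mathbb E(g^TY_0g)^\nu$.

Keeping only the top eigenvalue of $Y$, the left side is at least $(2\nu-1)!!\,\mathbb E\|Y\|^\nu\ge(\nu/e)^\nu\,\mathbb E\|Y\|^\nu$. For the right side, Gaussian integration by parts gives, for every $h\ge1$,
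$$\mathbb E(g^TY_0g)^h\le\big(\operatorname{tr}Y_0+2(h-1)\|Y_0\|\big)\,\mathbb E(g^TY_0g)^{h-1}.$$
Therefore
$$(\mathbb E\|Y\|^\nu)^{1/\nu}\le e^2\big(\operatorname{tr}Y_0/\nu+2\|Y_0\|\big)\le3e^2\kappa .$$
By Markov's inequality, $\|Y\|\le3e^3\kappa\le61\kappa$ except with probability $e^{-\nu}$, and $\nu\ge C_2L/2$. ■

**Lemma 5** W.h.p., $\hat K=K\pm\varepsilon(K+\Lambda_t)$ for every $t$. On this event,
$$\hat K_{tt}\le\tfrac32,\qquad\tfrac12\tau_t\le\tau_t(\hat K)\le\tfrac32\tau_t,\qquad\tau_t(K+\hat K)\le3\tau_t.\tag{7}$$

**Proof:** We introduce the sketches one at a time. For the fixed term, let
$$Z_j=T_{j-1}\circ Q_j+\sum_{i\ge j}R_i\circ Q_{i+1},\qquad 2\le j\le p+1 .$$
Then $Z_{p+1}=K_{\le p}$, and $Z_2$ is the Gram matrix of the output of Algorithm 1. From $T_j=T_{j-1}\circ K_j+R_j$ we get
$$Z_j-Z_{j+1}=T_{j-1}\circ(Q_j-\tilde K_j),\qquad T_{j-1}\circ\tilde K_j\preceq Z_{j+1}.$$

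Let $\eta=\varepsilon/p^2$. We show by downward induction on $j$ that w.h.p. $Z_j=Z_{j+1}\pm\eta F$. Condition on $G_{j+1},\dots,G_p$. We may assume that $Z_{j+1}\preceq2F$ and that Lemma 4 holds for this $j$.

Write $Q_j=\frac1s\sum_{h=1}^sg_hg_h^T$ with independent $g_h\sim\mathcal N(0,\tilde K_j)$. Set $V_h=F^{-1/2}\operatorname{diag}(g_h)T_{j-1}^{1/2}$. Then
$$F^{-1/2}(Z_j-Z_{j+1})F^{-1/2}=\frac1s\sum_h\big(V_hV_h^T-\mathbb EV_hV_h^T\big).$$
Here $\|\mathbb EV_hV_h^T\|\le2$ and $\|\mathbb EV_h^TV_h\|=\mu(T_{j-1},F,\tilde K_j)\le61\kappa$.

Replace $V_h$ by zero whenever $\|V_h\|^2>C\kappa L$, for a large constant $C$. The quantities $s$, $\kappa$ and $1/\eta$ are $e^{O(L)}$. So by (G), w.h.p. no replacement occurs, and by integrating (G), the replacement changes $\mathbb EV_hV_h^T$ by at most $\eta/2$ in norm. We apply (B) with deviation $\eta/2$ and
$$\zeta=\frac{C\kappa L}s=CL\Big(\frac{16p^2|S|}{s^2}+\frac{2p}s\Big)\le\frac{18C\eta^2}{C_2L}.$$
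For large $C_2$ this completes the induction. Summing over $j$ and over the at most $p$ terms of the kernel proves the first claim.

For (7), Lemma 1 gives $\hat K_{tt}\le K_{tt}+\varepsilon(K_{tt}+\gamma\tau_t)\le3/2$. Now let $\xi_t=1$ and $x=\xi^T(K+\gamma I)\xi-\gamma$. Then $x\ge v_t(K)\ge\gamma\tau_t$, so
$$|\xi^T(\hat K-K)\xi|\le\varepsilon(x+\gamma\tau_t)\le x/2 .$$
Minimizing over $\xi$ gives $\frac12v_t(K)\le v_t(\hat K)\le\frac32v_t(K)$ and $v_t(K+\hat K)\le3v_t(K)$. These ratios carry over to $\tau=v/(v+\gamma)$. ■

We can now state the main result.

**Theorem 1** (*Kernel approximation in time sublinear in the budget*) Let $k$ have type $(p,m)$. For any $N$ instances, with probability at least $1-N^{-2}$, Algorithm 2 runs in time $O^*\big(m(ND^\rho+D^\omega)\big)$, its output has $s=O^*(\sqrt D)$ and $|S_3|=O(DL/\varepsilon^2)$, and the following hold.

(i) $\hat K=K\pm\varepsilon(K+\gamma I)$, and $\|\psi_t\|^2\le3/2$ for all $t$.

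(ii) Let $\Psi'$ consist of any $s$ rows of $\Psi$. Starting from the instances, the Gram matrix $\Psi'\Psi'^T$ and the product of $\Psi'$ or $\Psi'^T$ with a vector can be computed in time $O^*(mD^\rho)$ per row.

(iii) Given a vector $\theta$, we can compute in time $O^*(mD^2)$ a kernel expansion $w$ on $S_3$ with
$$\sum_{t=1}^N\big(w^T\Phi(\mathbf x_t)-\theta^T\psi_t\big)^2+\gamma\|w\|^2\le(1+7\varepsilon)\gamma\|\theta\|^2 .$$

(iv) Given $\alpha\in\mathbb R^N$, we can compute in time $O^*(m(ND^\rho+D^2))$ coefficients $\alpha'$ supported on $S_3$ with
$$\Big\|\sum_t(\alpha_t-\alpha_t')\Phi(\mathbf x_t)\Big\|^2\le3\gamma\|\alpha\|^2 .$$

**Proof:** We first show by induction that every iteration starts with (4) and with $\sum_t\bar\tau_t\le19D$. This holds initially because $\tau_t\le1/\gamma'\le1/N$. If it holds for an iteration, then Lemma 5 applies. The sample $S_3$ is independent of $\psi$, so (7) and (S) give
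$$(1-\varepsilon)(\Psi^T\Psi+\gamma'I)\preceq H\preceq(1+\varepsilon)(\Psi^T\Psi+\gamma'I).\tag{8}$$
By the chi-square tail bound, w.h.p. each $\tilde\tau_t$ is within a factor $1\pm\frac14$ of $\psi_t^TH^{-1}\psi_t$. With (7) and (8), this gives $0.3\,\tau_t\le\tilde\tau_t\le2.5\,\tau_t$.

Halving the ridge at most doubles each score, and no score at a ridge of at least $\gamma$ exceeds $1/\gamma$. The scores at any such ridge sum to at most $D$. So Line 6 restores both conditions for the next iteration. The size bounds and (i) follow.

For (ii), consider a block of $s$ examples. Each of $a_i$, $r_i$ and $q_j$ is computed for the whole block by $O(m)$ products of $s\times s$ matrices. Let $\mathbf R_i$ and $\mathbf Q_{i+1}$ have these $r_i$ and $q_{i+1}$ as rows, and arrange the corresponding part of $\theta$ as a matrix $\Theta_i$. For one term,
$$\Psi'\theta=\sum_i\operatorname{diag}(\mathbf R_i\Theta_i\mathbf Q_{i+1}^T),\qquad\Psi'^T\alpha=\big(\mathbf R_i^T\operatorname{diag}(\alpha)\mathbf Q_{i+1}\big)_i,$$
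$$\Psi'\Psi'^T=\sum_i(\mathbf R_i\mathbf R_i^T)\circ(\mathbf Q_{i+1}\mathbf Q_{i+1}^T).$$
Over all terms, the cost is $O(p^2ms^\omega)$ per block. This is $O^*(mD^\rho)$ per row.

Next, we bound the time of Algorithm 2. Lines 3–4 of Algorithm 1 represent $X_i$ as $Y^TY$, through a Cholesky factor of $\Omega_i$, in time $O^*(mD^\omega)$. The matrix $Y$ has $|S|$ rows and at most $sm$ columns. Frequent Directions (Liberty, 2013) returns in time $O(|S|ms^2)$ a matrix $Y'$ with $s$ rows and $\|Y^TY-Y'^TY'\|\le2\operatorname{tr}(Y^TY)/s$. An orthonormal basis of its row space serves as $U_i$.

The vectors $\psi_t$ have length $O^*(mD)$, so we can write them down for $t\in S_3$. After $O^*(mD^\omega)$ preprocessing, the Woodbury identity applies $H^{-1}$ in time $O^*(mD^2)$. A draw from $\mathcal N(0,H^{-1})$ is $H^{-1}(\sqrt{\gamma'}g+\sum_{t\in S_3}g_t\psi_t/\sqrt{\pi_t})$ with standard Gaussian $g$ and $g_t$. By (ii), all $\tilde\tau_t$ then cost $O^*(mND^\rho)$. There are $O(L)$ iterations.

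For (iii) and (iv), define
$$f(w,\theta)=\sum_t\big(w^T\Phi(\mathbf x_t)-\theta^T\psi_t\big)^2+\gamma\|w\|^2+\gamma\|\theta\|^2 .$$
Let $\tilde f$ be the same expression with the sum taken over $S_3$ and weighted by $1/\pi_t$. The joint vectors $(\Phi(\mathbf x_t),\psi_t)$ have Gram matrix $K+\hat K$. By (7) and (S), $|\tilde f-f|\le\varepsilon f$ everywhere.

Ridge regression with Gram matrix $A$ and targets $\mathbf y$ has optimal value $\gamma\mathbf y^T(A+\gamma I)^{-1}\mathbf y$. So (i) gives
$$\min_wf(w,\theta)\le(2+\varepsilon)\gamma\|\theta\|^2,\qquad\min_\theta f(w,\theta)\le\Big(1+\frac1{1-\varepsilon}\Big)\gamma\|w\|^2.\tag{9}$$

For (iii), let $w$ minimize $\tilde f(\cdot,\theta)$. Its coefficients are $(K[S_3]+\gamma\operatorname{diag}\pi)^{-1}(\theta^T\psi_t)_{t\in S_3}$, and we precompute the inverse. The claim follows from $\frac{1+\varepsilon}{1-\varepsilon}(2+\varepsilon)\le2+7\varepsilon$.

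For (iv), the minimizer of $\tilde f(w,\cdot)$ is $\theta(w)=H^{-1}\sum_{t\in S_3}\psi_t\,w^T\Phi(\mathbf x_t)/\pi_t$. By (9), the residuals $w^T\Phi(\mathbf x_t)-\theta(w)^T\psi_t$ have sum of squares at most $(\frac53\cdot\frac73-1)\gamma\|w\|^2=\frac{26}9\gamma\|w\|^2$. Set $\alpha'_t=\psi_t^TH^{-1}\Psi^T\alpha/\pi_t$ for $t\in S_3$. Then for every $w$,
$$w^T\sum_t(\alpha_t-\alpha'_t)\Phi(\mathbf x_t)=\sum_t\alpha_t\big(w^T\Phi(\mathbf x_t)-\theta(w)^T\psi_t\big).$$
The Cauchy–Schwarz inequality proves (iv) with the constant $26/9$. ■

Part (iv), applied to each class, bounds the weight degradation studied by Wang et al. (2010). It performs budget maintenance by approximate projection without computing the kernel values between the examples and the SVs.

The exponent improves on very long data sets. For every $\eta>0$ there is an $a$ such that an $s^a\times s$ matrix can be multiplied by an $s\times s$ matrix in time $O(s^{a+1+\eta})$ (Lotti & Romani, 1983). Using blocks of $s^a$ examples, the term $ND^\rho$ in the construction and in (iv) becomes $ND^{1/2+\eta}$ once $N\ge s^a$.

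We now return to Pegasos. Let $\hat P_t(\theta)=\frac\lambda2\|\theta\|^2+\ell(\theta^T\psi_t,y_t)$.

**Theorem 2** (*Bounding the objective of Pegasos*) Suppose the conclusions of Theorem 1 hold. Then $n$ steps of (1) take time $O^*(cm(n+s)D^\rho)$, and the following hold for every multi-class model $\mathbf u$.

(a) If the $N$ examples are processed in order, with arbitrary labels revealed one at a time, then
$$\frac1N\sum_{t=1}^N\hat P_t(\theta_t)\le P(\mathbf u)+\varepsilon\lambda\|\mathbf u\|^2+\frac{\gamma+6(1+\ln N)}{\lambda N}.$$

(b) Run (1) with parameter $\lambda'=(1+7\varepsilon)\lambda$ on $n$ independent uniformly drawn examples. Average the iterates and convert each column by (iii). The resulting classifier $\mathbf w$ has its SVs in $S_3$, and
$$\mathbb EP(\mathbf w)\le P(\mathbf u)+6\varepsilon\lambda\|\mathbf u\|^2+\frac{2\gamma}{\lambda N}+\frac{6(1+\ln n)}{\lambda n}.$$

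**Proof:** We store the sum of $\psi_t\beta_t$ over completed blocks. At the start of a block, (ii) gives the scores of this sum on the $s$ new examples, and also their Gram matrix. Each $\beta_t$ has at most two nonzero entries, so a step within the block costs $O(s+c)$. At the end of the block, (ii) updates the sum. The averaged iterate is a sum of the same terms with weights known in advance, and is accumulated in the same way.

By (i), $\|\psi_t\beta_t\|\le\sqrt3$, and hence $\|\lambda\theta_t\|\le\sqrt3$. The subgradients $\lambda\theta_t-\psi_t\beta_t$ thus have squared norm at most $G^2=12$. On $\lambda$-strongly convex losses, gradient descent with rate $1/(\lambda t)$ has regret at most $G^2(1+\ln n)/(2\lambda)$ after $n$ steps (Hazan et al., 2007).

It remains to pass between the two feature spaces. If two models have scores whose squared differences sum to $\mathcal E$ over all examples and classes, their average losses differ by at most
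$$\sqrt{\frac{2\mathcal E}N}\le\frac{\lambda\mathcal E}{2\gamma}+\frac\gamma{\lambda N}.\tag{10}$$
By the second inequality in (9), some $\theta^*$ has $\mathcal E+\gamma\|\theta^*\|^2\le\gamma\|\mathbf u\|^2/(1-\varepsilon)$, where $\mathcal E$ compares it with $\mathbf u$. So
$$\frac1N\sum_t\hat P_t(\theta^*)\le\frac1N\sum_t\ell(\mathbf u^T\Phi(\mathbf x_t),y_t)+\frac{\lambda\|\mathbf u\|^2}{2(1-\varepsilon)}+\frac\gamma{\lambda N}.\tag{11}$$
Adding the regret proves (a).

For (b), let $\hat P'$ be the average of the $\hat P_t$ with $\lambda'$ in place of $\lambda$, and let $\bar\theta$ be the averaged iterate. By (iii) and (10), $P(\mathbf w)\le\hat P'(\bar\theta)+\gamma/(\lambda N)$. Convexity and the regret bound give $\mathbb E\hat P'(\bar\theta)\le\hat P'(\theta^*)+6(1+\ln n)/(\lambda n)$. We conclude by applying (11) with $\lambda'$ and using $(1+7\varepsilon)/(1-\varepsilon)\le1+12\varepsilon$. ■

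On an i.i.d. stream, the algorithm needs neither the whole data set nor a second pass.

**Corollary 1** (*One pass*) Let the examples be i.i.d., and let $k$ have type $(p,m)$. Let $\bar P$ be $P$ with the average loss replaced by its expectation. For $n\ge2$ and $1/n\le\lambda\le1$, put
$$D_n=1+\operatorname{tr}\Sigma(\Sigma+I/n)^{-1},\qquad\Sigma=\mathbb E\,\Phi(\mathbf x)\Phi(\mathbf x)^T,$$
and read $L$ as $\ln(cnp/\varepsilon)$. There is a one-pass algorithm whose output satisfies, for every $\mathbf u$,
$$\mathbb E\bar P(\mathbf w)\le\bar P(\mathbf u)+6\varepsilon\lambda\|\mathbf u\|^2+O\Big(\frac{\ln n}{\lambda n}\Big).$$
With probability $1-O(n^{-2})$, it reads $O(nL^2/\varepsilon^2)$ examples, takes time $O^*(cm(nD_n^\rho+D_n^\omega))$ and space $O^*(mD_n(D_n+c))$, and outputs $O(D_nL/\varepsilon^2)$ SVs.

**Proof:** We simulate Algorithm 2 and Theorem 2(b) on an imaginary i.i.d. data set of size $N$, with $\gamma=N/n$. We take $N$ to be a sufficiently large polynomial in $cnp/\varepsilon$.

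By concavity, $\mathbb E\operatorname{tr}K(K+\gamma I)^{-1}\le D_n-1$. Replacing one example changes this trace by at most $1/\gamma$, so the Efron–Stein inequality bounds its variance by $N/\gamma^2=n^2/N$. Hence $D\le D_n$ with probability $1-O(n^{-2})$.

All $\pi_t$ are at most $\pi=C_1L/(\varepsilon^2\gamma)$. To draw a sample, we first select each index with probability $\pi$. We compute $\bar\tau_t$ only for the selected indices, in blocks, and keep each with probability $\pi_t/\pi$. A first selection has expected size $C_1Ln/\varepsilon^2$, and there are $O(L)$ of them.

These selections and the $n$ draws of Pegasos do not depend on the data. Except with probability $O(n^2L^4/(\varepsilon^4N))=O(n^{-2})$, no index occurs twice. We may therefore answer each access with a fresh example from the stream. The resource bounds follow from Theorems 1 and 2.

If $\|\mathbf w\|^2>2/\lambda$, we output zero instead, which lowers $P$. Both objectives are then at most $4/\lambda$, so the failure events contribute $O(1/(\lambda n^2))$. The vector contraction inequality (Maurer, 2016) bounds the Rademacher complexity of a Lipschitz loss by $\sqrt2$ times its Lipschitz constant times that of the score vectors. It gives
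$$\mathbb E\sup_{\|\mathbf w\|^2\le2/\lambda}\big(\bar P(\mathbf w)-P(\mathbf w)\big)=O\big(\sqrt{c/(\lambda N)}\big),$$
which is negligible. Since $\mathbb EP(\mathbf u)=\bar P(\mathbf u)$, Theorem 2(b) gives the claim. ■

Take $\varepsilon=1/4$ and $\lambda=\sqrt{\ln n/n}/U$, with $1\le U\le\sqrt{n\ln n}$. The expected hinge loss then exceeds that of the best model of norm at most $U$ by $O(U\sqrt{\ln n/n})$. This is the order of the guarantee for $n$ steps of Pegasos without a budget.

**Corollary 2** (*Ridge regression*) Under Theorem 1, given $\mathbf y\in\mathbb R^N$, we can compute in time $O^*(m(ND^\rho+D^2))$ a vector $\alpha$ with $\|\alpha-\alpha^*\|_F\le2\varepsilon\|\alpha^*\|_F$. Here $F=K+\gamma I$, $\alpha^*=F^{-1}\mathbf y$ and $\|\xi\|_F^2=\xi^TF\xi$.

**Proof:** By (i), $\hat\alpha=(\hat K+\gamma I)^{-1}\mathbf y$ has relative error at most $\varepsilon/(1-\varepsilon)\le4\varepsilon/3$. It equals $(\mathbf y-\Psi\theta)/\gamma$, where $(\Psi^T\Psi+\gamma I)\theta=\Psi^T\mathbf y$. By (8), Richardson iteration preconditioned by $H$ reduces the error in this system by a factor 3 per step. Since $\gamma I\preceq F\preceq2NI$, $O(L)$ steps suffice. ■

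## 4. Gaussian and Related Kernels

The Gaussian kernel $\exp(-\sigma\|\mathbf x-\mathbf z\|^2)$ is not exactly of finite type. We show that it is close enough to a kernel that is.

### 4.1 Approximation by products

**Lemma 6** Let $0<\delta<1/2$. On a subset of $\mathbb R^d$ of diameter at most $\Delta$, the Gaussian kernel is uniformly within $\delta$ of a kernel of type $(p,m)$ with diagonal in $(0,1]$. We may take either

(a) $p=O\big(d\ln(d(2+\sigma\Delta^2)/\delta)\big)$ and $m=O(\ln(p/\delta))$, or

(b) $p=O(\sigma\Delta^2+\ln(1/\delta))$ and $m=d$.

**Proof:** For (b), move the origin into the set and write the kernel as
$$e^{-\sigma\|\mathbf x\|^2}e^{-\sigma\|\mathbf z\|^2}\sum_{j\ge0}\frac{(2\sigma\,\mathbf x^T\mathbf z)^j}{j!}.$$
Each term with $j<p$ has the form (2). The remaining terms contribute at most $\sum_{j\ge p}(2\sigma\Delta^2)^j/j!\le\delta$.

For (a), let $b\ge1$ be an integer. Poisson summation gives
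$$\sum_{j\in\mathbb Z}e^{-(u+jb)^2}=\frac{\sqrt\pi}b\sum_{j\in\mathbb Z}e^{-\pi^2j^2/b^2}\cos(2\pi ju/b).$$
Keep the terms with $|j|\le b^2$ on the right, and normalize the result to a function $h$ with $h(0)=1$. Then $h(x-z)$ is a kernel with $2b^2+1$ trigonometric features. Also $|h|\le1$ everywhere, and $|h(u)-e^{-u^2}|=O(e^{-b^2/4})$ for $|u|\le b/2$.

Let $\sigma_i=3\sigma/4^i$ and $g(u)=\prod_{i=1}^rh(\sqrt{\sigma_i}\,u)$, with $r$ large enough that $\sqrt{\sigma_r}\,\Delta\le1/2$. Let $|u|\le\Delta$. If $\sqrt{\sigma_1}|u|\le b/2$, every factor is accurate, and
$$|g(u)-e^{-\sigma u^2}|=O(re^{-b^2/4})+\sigma\Delta^24^{-r}.$$
Otherwise some $i$ has $b/4<\sqrt{\sigma_i}|u|\le b/2$, and both $g(u)$ and $e^{-\sigma u^2}$ are $O(e^{-b^2/16})$. We choose $r$ and $b$ to make the error at most $\delta/d$, and take the product over the $d$ coordinates. ■

### 4.2 Transfer of the guarantees

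**Corollary 3** (*Gaussian kernel*) Theorems 1 and 2 and Corollaries 1 and 2 hold for the Gaussian kernel on any set of known diameter bound $\Delta$, with either choice of $(p,m)$ in Lemma 6 and $\delta=\varepsilon\gamma/(100N^3)$.

**Proof:** Run Algorithm 2 with the approximating kernel and with $\varepsilon/3$ in place of $\varepsilon$. Use the computed coefficients with the Gaussian kernel. The two kernel matrices differ by at most $N\delta$ in norm. So their effective dimensions differ by at most $N^2\delta/\gamma\le1$, and (i) holds for the Gaussian kernel. Part (ii) is unaffected.

In (iii), the coefficient of example $t$ is its residual divided by $\gamma\pi_t$, and $\pi_t\ge1/N$. The coefficient vector therefore has norm at most $N\sqrt{2/\gamma}\,\|\theta\|$. Changing the kernel adds less than $\varepsilon\gamma\|\theta\|^2$ to the left side, which was at most $(1+7\varepsilon/3)\gamma\|\theta\|^2$.

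In (iv), inequality (8) gives $\|\alpha'\|\le\frac43N\|\alpha\|$. The left side grows by at most $6N^3\delta\|\alpha\|^2$, which is less than the slack $\gamma\|\alpha\|^2/9$.

The remaining results follow as before from Theorem 1, inequality (8) and the sampling rule. ■

Choice (a) gives time $\operatorname{poly}(d)\,D^\rho$ per example at any kernel width, with $\sigma\Delta^2$ entering only through $D$ and logarithms. Choice (b) gives time $d\operatorname{poly}(1+\sigma\Delta^2)\,D^\rho$. Both omit factors polynomial in logarithms and $1/\varepsilon$. The second suits standardized attributes with $\sigma$ of order $1/d$, the setting used by Wang et al. (2010).

## 5. Conclusion

For product kernels, the budget that preserves accuracy does not have to be paid in time on every example. On any data set, a few bilinear forms of width about $\sqrt D$ replace about $D$ SVs during training, and they can be found and used in amortized time about $D^{0.686}$ per example.

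The gain is asymptotic. The factors polynomial in $p$ are large, we have not analyzed rounding errors, and we report no experiments. A single isolated prediction is not accelerated, and for adversarial sequences we need the instances in advance. We prove no lower bound on the exponent, and we do not know whether it can go below $1/2$.
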